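# Bayes Breaks Even: The Support-Mismatch Transient Averaged over Omitted Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes predictor with finitely many supported tasks approaches its approximation floor exponentially fast on almost every omitted task, from above on some and from below on others. We determine what remains of this transient when the true task is drawn from a smooth density. Under log loss, with $k$ examples and inverse temperature $\lambda$, the average is $(1-1/\lambda)\kappa/k+o(1/k)$ in a general class of regular models. Exact Bayes is therefore the break-even point between choosing the wrong task and profiting from a mixture. Its averaged transient is $-bk^{-3/2}+ak^{-2}+o(k^{-2})$, with $b=0$ for supports in general position. In linear regression $b\ge0$, and $b>0$ exactly when some benchmark task has as its nearest supported tasks four or more points on a circle. The sign comes from Connelly's theorem on stressed convex polygons. For scalar Gaussian location models the cancellation becomes an identity at every context length. Squared loss under random design and lattice data each restore a term of order $1/k$, which we compute.

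## 1 Introduction

In-context learning is often modeled as Bayesian inference over tasks acquired in pre-training (Xie et al., 2022). Liu et al. (2026) study this model when the prior is finite and omits the true task. They show that the prediction risk converges exponentially to the risk of the KL-closest supported task, the *floor*. They also observe that the *transient*, risk minus floor, can be negative, because a mixture of wrong tasks may predict better than each of them.

That analysis fixes the true task. A benchmark score averages over many true tasks, and some of them lie near a tie between two supported tasks. There the exponential rate degenerates and two effects compete. The posterior may favor the worse task, which raises the risk. It may also split its mass, which lowers the risk. This suggests a question:

> *Averaged over omitted tasks, does a frozen-prior predictor sit above or below its floor, and how fast does the difference vanish?*

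> *Under log loss, the two effects cancel at order $1/k$ precisely for exact Bayes. What remains is of order $k^{-2}$ in general position. In linear regression with cocircular tasks, it is negative and of order $k^{-3/2}$.*

**Scope and object.** We study the exact frozen-prior predictor and its tempered versions. The support and the benchmark density are fixed while the context length grows. All results are theoretical.

**Contributions.**

1. **A break-even law (Theorem 3).** We compute the selection loss and the mixing gain as integrals over the set of ties. Their limiting ratio is the inverse temperature, whatever the model, weights or benchmark.

2. **Two exponents for exact Bayes (Theorems 4 and 5).** We obtain the next two terms. For linear regression with an arbitrary finite support, we characterize when the $k^{-3/2}$ term occurs and prove that it is negative.

3. **A Gaussian sum rule and two boundaries (Proposition 6, Corollary 7, Propositions 8 and 9).** In the equal-weight Gaussian pair of Liu et al., the transient integrates over all true means to exactly $\pi^2\sigma^4/(3\Delta k^2)$. We also give the leading term in two settings where the cancellation fails.

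**Relation to fixed-task theory.** Posterior concentration under misspecification (Berk, 1966) and the bounds of Liu et al. control one task at a time. Integrating a bound on the absolute transient discards its sign, so it cannot reveal the cancellation.

## 2 Related Work

**Averaging over near ties.** Integrals over ties govern Bayesian regret in bandits (Lai, 1987). The closest statistical result we know is that of Komiyama et al. (2021), who prove that prior-averaged simple regret has order $1/k$. Our selection loss is the analogue of their quantity. Replica calculations also predict algebraic learning curves for discrete students of continuous teachers (Seung et al., 1992). We show that Bayesian mixing removes the $1/k$ term, and we determine what follows it.

**Mixtures under misspecification.** Our mixing gain is the expected mixability gap of de Rooij et al. (2014). Grünwald and van Ommen (2017) explain how a misspecified mixture can beat its best component in log loss while behaving poorly in squared loss.

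**Power laws from exponentials.** Heterogeneous exponential curves can average to a power law (Hutter, 2021; Schaeffer et al., 2025). Arora et al. (2024) compare Bayesian formulas with power laws on in-context learning curves. Here the exponent depends on a cancellation between signed curves.

**Semi-discrete transport and rigidity.** Altschuler et al. (2022) found an inverse-square law, with a $\zeta(2)$ boundary integral, for entropic semi-discrete transport. The same integral is one part of our coefficient $a$; their problem has no sampling noise. The Hessian formula in Appendix C is standard in that subject (Kitagawa et al., 2019). The stress obtained there is a form of Maxwell's correspondence between lifts and stresses, and its positivity is due to Connelly (1982).

**Expansions.** Our smoothing lemma adapts the Fourier proof of Edgeworth expansions (Bhattacharya and Ranga Rao, 1976), under a weak Cramér condition as in Angst and Poly (2017). Expansions that hold after smooth averaging over a parameter appear in Woodroofe (1986).

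## 3 Problem Setup

**Task and data model.** The true task $\theta$ lies in an open set $\Theta\subseteq\mathbb R^d$. Examples $X_1,X_2,\dots$ are i.i.d. from $P_\theta$. A *benchmark* is a probability density $\nu\in C_c^\infty(\Theta)$, and a bar denotes the average over $\theta\sim\nu$.

**Frozen prior.** The supported tasks have densities $p_1,\dots,p_M$, with $M\ge2$ and finite $\mathrm{KL}(P_\theta\|p_j)$. Their weights are $w_j>0$. Put $c_j=\log w_j$, $c_{ij}=c_i-c_j$, and
$$L=\Big(\log\frac{p_j}{p_1}(X)\Big)_{j\le M},\qquad g(\theta)=\mathbb E_\theta L,\qquad S_k=\sum_{t\le k}L(X_t).$$
The KL-closest tasks are those maximizing $g_j(\theta)$.

**Predictor and transient.** Let $\Lambda(s)=\log\sum_jw_je^{s_j}$ and $\alpha=\nabla\Lambda$. At inverse temperature $\lambda\in(0,\infty)$, the predictive density is $\hat p_k=\sum_j\alpha_j(\lambda S_k)p_j$. Exact Bayes is $\lambda=1$. The log-loss transient is
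$$\begin{aligned}T_k(\theta)&=\mathbb E_\theta\mathrm{KL}(P_\theta\|\hat p_k)-\min_j\mathrm{KL}(P_\theta\|p_j)\\&=\max_jg_j(\theta)-\mathbb E_\theta\big[\Lambda(\lambda S_k+L(X_{k+1}))-\Lambda(\lambda S_k)\big].\end{aligned}\tag{1}$$
In Gaussian models we also use the transient $\mathrm{MG}_k(\theta)$ of Liu et al. It is the squared-error risk of the posterior mean minus that of the closest supported task.

**Key quantities.** The *wall* between two tasks is $W_{ij}=\{\theta:g_i=g_j=\max_lg_l\}$. On it, define
$$dm_{ij}=\frac{\nu\,d\mathcal H^{d-1}}{|\nabla(g_i-g_j)|},\qquad v_{ij}(\theta)=\operatorname{Var}_\theta(L_i-L_j),$$
where $\mathcal H^n$ is Hausdorff measure. Set
$$\kappa=\frac12\sum_{i<j}\int_{W_{ij}}v_{ij}\,dm_{ij}.$$

**Assumption 1 (Smoothness).** *The function $(\theta,\xi)\mapsto\mathbb E_\theta e^{\mathrm i\langle\xi,L\rangle}$ is $C^\infty$. On each compact subset of $\Theta$, $\mathbb E_\theta e^{t|L|}$ is bounded for some $t>0$.*

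**Assumption 2 (Regular ties).** *Suppose the set $J$ of KL-closest tasks at $\theta_0\in\operatorname{supp}\nu$ has at least two elements. Let $Z$ be $(L_j)_{j\in J}$ minus its coordinate average, and let $\gamma(\theta)=\mathbb E_\theta Z$. There are a neighborhood $N$ of $\theta_0$, linear subspaces $U\subseteq V\subset\mathbb R^J$, and constants $c,n_0>0$ such that:*

*(a) $\gamma:N\to U$ is a submersion, and the gradients $\nabla g_j(\theta_0)$, $j\in J$, are distinct with no three collinear.*

*(b) For $\theta\in N$, $Z\in V$ almost surely, and $|\mathbb E_\theta e^{\mathrm i\langle\xi,Z\rangle}|\le1-c\min\{|\xi|^2,|\xi|^{-n_0}\}$ for all $\xi\in V\setminus\{0\}$.*

Part (a) holds in *general position*, meaning that the gradients of tied tasks are affinely independent. Part (b) excludes lattice log-likelihood ratios.

**Two standard models.** Appendix A.1 verifies both assumptions, for every set of distinct supported parameters $\theta_1,\dots,\theta_M$, in the following models:

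- *Gaussian location:* $X\sim\mathcal N(\theta,\sigma^2I_d)$.
- *Linear regression:* $X=(\mathbf x,y)$, with $\mathbf x\sim\mathcal N(0,I_d)$ and $y\mid\mathbf x\sim\mathcal N(\langle\theta,\mathbf x\rangle,\sigma^2)$.

In both, the walls are Voronoi walls. We write $\Delta_{ij}=|\theta_i-\theta_j|$.

## 4 Main Results

We first prove the cancellation and identify the terms that survive it. We then specialize to Gaussian location models and locate two boundaries.

### 4.1 The Break-Even Law

**Theorem 3 (Break-even law).** *Under Assumptions 1 and 2, for every $\lambda\in(0,\infty)$,*
$$\overline T_k=\Big(1-\frac1\lambda\Big)\frac\kappa k+o(k^{-1}).$$

If the benchmark gives positive mass to a wall, then $\kappa>0$. A sharpened posterior is then eventually above its averaged floor, and a flattened posterior is eventually below it.

*Proof sketch.* Let $H_\theta(s)=\mathbb E_\theta[\Lambda(s+L)-\Lambda(s)-\langle\alpha(s),L\rangle]\ge0$. Then
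$$T_k=\underbrace{\mathbb E_\theta\big[\max_jg_j-\langle\alpha(\lambda S_k),g\rangle\big]}_{\text{selection loss}}-\underbrace{\mathbb E_\theta H_\theta(\lambda S_k)}_{\text{mixing gain}}.\tag{2}$$
The selection loss comes from tasks within $O(k^{-1/2})$ of a wall and averages to $\kappa/k$. For the mixing gain, averaging over $\theta$ makes the posterior log-odds locally uniform. With $\varsigma(t)=\log(1+e^t)$, Taylor's formula and $\int\varsigma''=1$ give
$$\int_{\mathbb R}\big[\varsigma(t+z)-\varsigma(t)-z\varsigma'(t)\big]\,dt=\frac{z^2}2.\tag{3}$$
The gain therefore depends on the likelihood ratio only through its second moment, and averages to $\kappa/(\lambda k)$. The full proof is in Appendix B. □

### 4.2 Two Exponents for Exact Bayes

**Theorem 4 (Expansion at the break-even point).** *Under Assumptions 1 and 2, with $\lambda=1$, there are constants $a,b$ such that*
$$\overline T_k=-b\,k^{-3/2}+a\,k^{-2}+o(k^{-2}).$$
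*The constant $b$ does not depend on the prior weights. It vanishes unless four KL-closest tasks have coplanar gradients at some point of $\operatorname{supp}\nu$. Moreover,*
$$a=\frac12\sum_{i<j}m_{ij}(W_{ij})\,c_{ij}^2+\text{an affine function of }(c_1,\dots,c_M).$$

When some wall has positive mass, $a\neq0$ for almost every choice of weights. The exponent $2$ is thus exact in general position. Structured task libraries are often not in general position, and the next result covers all of them in linear regression.

**Theorem 5 (Cocircular tasks).** *In linear regression with any finite support, $b\ge0$. Strict inequality holds if and only if there is a $\theta$ with $\nu(\theta)>0$ whose set of nearest supported tasks consists of four or more points on a circle. For the support $\{-1,1\}^d$, $d\ge2$,*
$$b=\frac4{3\sigma^2}\sqrt{\frac2\pi}\,\sum_{r<s}\nu_{rs}(0,0),$$
*where $\nu_{rs}$ is the marginal density of coordinates $r,s$.*

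When $b>0$, exact Bayes eventually has smaller average log loss than an oracle that is told the closest supported task. This holds for all prior weights.

*Proof sketch.* Noise in the design splits a Voronoi junction of four or more cells into several smaller junctions. The wall masses have a kink at zero noise, and the sizes of these kinks form an equilibrium stress on the polygon of tied tasks. The stress is positive on sides and nonpositive on diagonals. The coefficient $b$ is an expected energy of this stress, which Connelly's theorem makes positive. Appendices C and D prove both theorems. □

### 4.3 A Gaussian Sum Rule

**Proposition 6 (Sum rule).** *In the scalar Gaussian location model with $\lambda=1$, let $\alpha_j^{(k)}(y)\propto w_je^{-k(\theta_j-y)^2/(2\sigma^2)}$ be normalized to sum to one. For every $k\ge1$,*
$$\int_{\mathbb R}\mathrm{MG}_k(\theta)\,d\theta=\int_{\mathbb R}\sum_j\alpha_j^{(k)}(y)\Big[(\theta_j-y)^2-\min_l(\theta_l-y)^2\Big]dy.$$
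*This quantity is positive and strictly decreasing in $k$. For $M=2$ it equals*
$$\frac{\sigma^4}{\Delta_{12}\,k^2}\Big(\frac{\pi^2}3+c_{12}^2\Big).$$

Sampling noise has disappeared from the right side. For two equally weighted tasks, the three exponential regimes found by Liu et al. and the non-aligned region between the tasks add up to a pure inverse square.

**Corollary 7 (Explicit coefficient).** *In the Gaussian location model in any dimension, with $\lambda=1$ and $n_{ij}=(\theta_i-\theta_j)/\Delta_{ij}$,*
$$k^2\,\overline{\mathrm{MG}}_k\to\sigma^4\sum_{i<j}\int_{W_{ij}}\Big[\frac{\pi^2/3+c_{ij}^2}{\Delta_{ij}}\,\nu-c_{ij}\,\partial_{n_{ij}}\nu+\frac{\Delta_{ij}}4\nabla^2\nu\Big]d\mathcal H^{d-1},$$
*where $\nabla^2$ is the Laplacian.*

Both statements are proved in Appendix E.

### 4.4 Boundaries of the Cancellation

**Proposition 8 (Squared loss).** *Consider regression with a fixed covariate law, $\mathcal N(0,\sigma^2)$ noise, true functions $f_\theta$ and supported functions $f_j$. Put $D_{ij}=(f_j-f_\theta)^2-(f_i-f_\theta)^2$. Under Assumptions 1 and 2,*
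$$k\,\overline{\mathrm{MG}}_k\to\sum_{i<j}\int_{W_{ij}}\Big[\Big(1-\frac1\lambda\Big)\|f_i-f_j\|_{L^2}^2+\frac{\|D_{ij}\|_{L^2}^2}{4\sigma^2}\Big]dm_{ij}.$$
*For exact Bayes in linear regression, the limit is*
$$\sum_{i<j}\Delta_{ij}\int_{W_{ij}}\Big|\theta-\frac{\theta_i+\theta_j}2\Big|^2\nu\,d\mathcal H^{d-1}.$$

So on a hypercube, the same predictor can approach its squared-loss floor from above at rate $k^{-1}$ and its log-loss floor from below at rate $k^{-3/2}$.

**Proposition 9 (Lattice data).** *Let $P_\theta=\mathrm{Bernoulli}(\theta)$, with two equally weighted tasks $\theta_1=1-\theta_2\in(1/2,1)$. Put $\ell=\log(\theta_1/\theta_2)$. For $\lambda=1$,*
$$k\,\overline T_k=(-1)^{k+1}\,2\nu(\tfrac12)\sum_{r=1,3,5,\dots}\frac1{r\sinh(\pi^2r/\ell)}+o(1).$$

Assumption 2(b) therefore cannot be dropped. If $\nu(1/2)>0$, this averaged curve eventually crosses its floor at every step. The proofs are in Appendices B and F.

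## 5 Discussion

**What is settled.** For a benchmark that gives positive mass to a wall, the results give the following orders.

| Setting | Averaged transient |
|---|---|
| Log loss, $\lambda\ne1$ | $k^{-1}$, with the sign of $\lambda-1$ |
| Log loss, Bayes, general position | $k^{-2}$, for almost all weights |
| Log loss, Bayes, regression with a cocircular tie as in Theorem 5 | $k^{-3/2}$, negative |
| Squared loss, Bayes, linear regression with $d\ge2$ | $k^{-1}$, positive |
| Log loss, Bayes, symmetric Bernoulli pair | $k^{-1}$, alternating |

**A signature of exact Bayes.** Exponential convergence on a fixed task occurs at every temperature. Among tempered posteriors in a regular model, only exact Bayes has no $1/k$ term in its averaged log loss.

## 6 Limitations

The expansions require a smooth benchmark and are not uniform over supports. In particular, they do not describe the crossover for nearly cocircular tasks. Assumption 2(a) excludes some degenerate ties in nonlinear families, and the sign of $b$ is established only for linear regression. We have not tested these exponents on trained Transformers.

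## References

J. Altschuler, J. Niles-Weed, and A. Stromme. Asymptotics for semidiscrete entropic optimal transport. *SIAM Journal on Mathematical Analysis*, 54, 2022. arXiv:2106.11862.

J. Angst and G. Poly. A weak Cramér condition and application to Edgeworth expansions. *Electronic Journal of Probability*, 22, 2017.

A. Arora, D. Jurafsky, C. Potts, and N. Goodman. Bayesian scaling laws for in-context learning. arXiv:2410.16531, 2024.

R. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37, 1966.

R. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 66:11–33, 1982.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.

P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12, 2017.

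M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 21, 2019.

J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15, 1987.

J. Liu, L. Liang, Z. Yan, Q. Bao, L. Meng, and W. Gong. Support mismatch as a benchmark failure mode for in-context prediction. *NeurIPS*, 2026.

R. Schaeffer et al. How do large language monkeys get their power (laws)? *ICML*, 2025.

H. S. Seung, H. Sompolinsky, and N. Tishby. Statistical mechanics of learning from examples. *Physical Review A*, 45, 1992.

M. Woodroofe. Very weak expansions for sequential confidence levels. *Annals of Statistics*, 14, 1986.

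S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

## A Reduction to Local Integrals

Throughout, $\mathcal S$ denotes Schwartz space. For a vector $s$, $\operatorname{top}(s)$ is the index of its largest coordinate, and $\operatorname{gap}(s)$ is the difference between its two largest coordinates. Ties occur only on null sets in the integrals below.

### A.1 The Two Standard Models

In both models, $L$ is a polynomial of degree at most two in a standard Gaussian vector, with coefficients affine in $\theta$. This gives Assumption 1.

The map $\gamma$ is affine and vanishes at $\theta_0$; take $U$ to be its image. The gradients are $(\theta_j-\theta_1)/\sigma^2$. Tied tasks lie on a sphere, so no three are collinear. This gives Assumption 2(a).

In the location model, $Z$ is a nondegenerate Gaussian on $V=U$, which gives (b).

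In regression, $Z$ is a fixed linear image of $(y\mathbf x,\mathbf x\mathbf x^\top)$; let $V$ be the range of that map. This pair is the image of $Y=((y-\langle\theta,\mathbf x\rangle)\mathbf x,\mathbf x\mathbf x^\top)$ under a linear map whose inverse is locally bounded in $\theta$. The law of $Y$ does not depend on $\theta$. A sum of $d$ copies of $Y$ has a density, since its second component is Wishart and its first is conditionally a nondegenerate Gaussian. Nondegeneracy and the Riemann–Lebesgue lemma give $|\mathbb Ee^{\mathrm i\langle\xi,Y\rangle}|\le1-c\min\{|\xi|^2,1\}$, and (b) follows.

For regression, $U$ and $V$ are the restrictions to $\{\theta_j\}_{j\in J}$ of polynomials of degree at most one and two respectively, modulo constants.

### A.2 Localization

A finite partition of unity writes $\nu$ as a sum of smooth functions $\rho\ge0$. Each is compactly supported in a small neighborhood $N$ of some $\theta_0\in\operatorname{supp}\nu$. It suffices to treat one $\rho$.

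Let $J$ be the set of closest tasks at $\theta_0$, and fix $i\in J$. We may assume $g_l-g_i\le-c$ on $N$ for all $l\notin J$. Assumption 1 then gives $t\in(0,1]$ and $c'>0$ with $\mathbb E_\theta e^{t\lambda(L_l-L_i)}\le1-c'$ on $N$.

Both $\Lambda(s)-\log\sum_{j\in J}w_je^{s_j}$ and $\sum_{l\notin J}\alpha_l(s)$ lie between $0$ and $C\sum_{l\notin J}e^{t(s_l-s_i)}$. Deleting the tasks outside $J$ therefore changes $\mathbb E_\theta\Lambda(\lambda S_k)$, $T_k$ and $\mathrm{MG}_k$ by exponentially small amounts, uniformly on $N$.

If $|J|=1$, the remaining transient is zero. Otherwise we delete those tasks. Formulas (1) and (2) are unchanged by a common shift of the coordinates of $L$, so we replace $L$ by $Z$ and $g$ by $\gamma$.

Since $\gamma$ is a submersion, we may use coordinates $\theta=(x,\vartheta)$ on $N$ with $x=\gamma(\theta)\in U$. Let $m=\dim U$. Give $U$ any Euclidean structure, and write the $j$th coordinate of $x\in U\subset\mathbb R^J$ as $x_j=\langle x,u_j\rangle$. The points $u_j$ affinely span $U$ and are affinely equivalent to the gradients $\nabla g_j(\theta_0)$. In particular, they are distinct and no three are collinear.

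### A.3 Smoothing

**Lemma 10.** *There is a smooth map $(\theta,\varepsilon)\mapsto\psi(\theta,\varepsilon,\cdot)$ from $N\times[-1,1]$ to $\mathcal S(V)$ with these properties:*

*(i) $\psi(\theta,0,\cdot)$ is the $\mathcal N(0,\operatorname{Cov}_\theta Z)$ density, and $\psi(\theta,-\varepsilon,-z)=\psi(\theta,\varepsilon,z)$.*

*(ii) Suppose $f(\theta,\cdot)$ is holomorphic on a fixed tube $|\operatorname{Im}s|<\delta_0$, with $|f|\le C(1+|s|)$ there. For every $n$, uniformly in $\theta\in N$,*
$$\mathbb E_\theta f(\theta,S_k)=\int f\big(\theta,k\gamma(\theta)+\sqrt k\,z\big)\,\psi(\theta,k^{-1/2},z)\,dz+O(k^{-n}).$$

*Proof.* Let $\varphi(\theta,\xi)$ be the characteristic function of $Z$. For small $\delta$ and $|\xi|\le2\delta$, Taylor's formula gives
$$\log\varphi(\theta,\xi)=\mathrm i\langle\xi,\gamma(\theta)\rangle-B(\theta,\xi)[\xi,\xi].$$
Here $B$ is smooth and $B(\theta,0)=\frac12\operatorname{Cov}_\theta Z$. By Assumption 2(b), we may take $\operatorname{Re}B$ uniformly positive definite.

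Take an even smooth cutoff $0\le\chi\le1$, equal to one for $|\xi|\le\delta$ and supported in $|\xi|<2\delta$. Define $\psi$ by
$$\int e^{\mathrm i\langle\xi,z\rangle}\psi(\theta,\varepsilon,z)\,dz=\chi(\varepsilon\xi)\exp\big(-B(\theta,\varepsilon\xi)[\xi,\xi]\big).$$
Every derivative of the right side is bounded by a polynomial times $e^{-c|\xi|^2}$. This proves smoothness, and (i) follows from the formula.

For $\varepsilon=k^{-1/2}$, the image of $\psi\,dz$ under $z\mapsto k\gamma+\sqrt kz$ has Fourier transform $\chi\varphi^k$. Both this signed measure and the law of $S_k$ have absolute third moment $O(k^3)$. Replacing $f$ by $f_k(s)=f(\theta,s)\exp(-k^{-n-3}s\cdot s)$ thus costs $O(k^{-n})$ on each side of (ii).

A contour shift gives $|\hat f_k(\xi)|\le Ck^Ce^{-\delta_0|\xi|/2}$. By Fourier inversion and Assumption 2(b), the remaining difference is at most
$$Ck^C\int_{|\xi|\ge\delta}\exp\big(-\delta_0|\xi|/2-ck|\xi|^{-n_0}\big)\,d\xi.$$
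Splitting at $|\xi|=k^{1/(n_0+1)}$ shows that this is smaller than every power of $k$. □

The functions $\Lambda$ and $\alpha$ satisfy the hypothesis of (ii). Indeed, $\operatorname{Re}\sum_jw_je^{s_j}\ge2^{-1/2}\sum_jw_je^{\operatorname{Re}s_j}$ when all $|\operatorname{Im}s_j|\le\pi/4$.

### A.4 Integrals Concentrated at Walls

An *amplitude* is a function $\beta(x,\vartheta,\varepsilon,z)$ that is smooth in $(x,\vartheta,\varepsilon)$ with values in $\mathcal S(V)$, and vanishes for $(x,\vartheta)$ outside a fixed compact subset of the chart. For $\varepsilon>0$, put
$$\langle f,\beta\rangle_\varepsilon=\int f(\theta,\varepsilon^{-2}x+\varepsilon^{-1}z)\,\beta(x,\vartheta,\varepsilon,z)\,dx\,d\vartheta\,dz.$$
Let $\beta_0$ be $\rho\psi$ times the Jacobian of the chart. Lemma 10 says that
$$\int\mathbb E_\theta f(\theta,S_k)\,\rho\,d\theta=\langle f,\beta_0\rangle_{k^{-1/2}}+O(k^{-n}).$$

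**Lemma 11.** *Let $f$ be measurable with $|f(\theta,s)|\le Ce^{-c\operatorname{gap}(s)}$. Suppose that $f(\theta',s)\to f_{ij}(\theta,t)$ whenever $\theta'\to\theta\in W_{ij}$, $s_i-s_j=t\ne0$, and $s_l-s_i\to-\infty$ for all other $l$. Then, for every amplitude $\beta$, $\varepsilon^{-2}\langle f,\beta\rangle_\varepsilon$ converges as $\varepsilon\downarrow0$. For $\beta_0$ the limit is*
$$\sum_{i<j}\int_{W_{ij}}\int_{\mathbb R}f_{ij}(\theta,t)\,dt\,dm_{ij}(\theta),$$
*with $m_{ij}$ formed from $\rho$.*

*Proof.* Split the integral according to the pair $\{i,j\}$ carrying the two largest coordinates of $s=\varepsilon^{-2}x+\varepsilon^{-1}z$. Let $x^\circ$ be the projection of $x$ onto $\{x_i=x_j\}$, and use $t=s_i-s_j$ as the remaining coordinate. Then
$$x_i-x_j=\varepsilon^2t-\varepsilon(z_i-z_j),\qquad dx=\frac{\varepsilon^2\,dt\,dx^\circ}{|u_i-u_j|}.$$
For almost every $x^\circ$, no third coordinate equals $x_i^\circ$, because no three $u_l$ are collinear. Hence the indicator of this piece tends to that of $W_{ij}$, and on $W_{ij}$ we have $f\to f_{ij}$.

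The variables $(x^\circ,\vartheta)$ stay in a bounded set. The integrand is dominated by $Ce^{-c|t|}$ times a rapidly decreasing function of $z$, so dominated convergence applies. For $\beta_0$, the $z$-integral of $\psi(\theta,0,z)$ is one, and the coarea formula identifies the limiting wall measure with $m_{ij}$. □

## B Proofs of Theorem 3 and Proposition 8

*Proof of Theorem 3.* Apply Lemma 10 to the function of $S_k$ obtained by integrating $X_{k+1}$ out of (1). In our coordinates it equals
$$\big[\max_jx_j-x_{\operatorname{top}(s)}\big]+\big[x_{\operatorname{top}(s)}-\langle\alpha(\lambda s),x\rangle\big]-H_\theta(\lambda s).$$
We evaluate $\varepsilon^{-2}\langle\cdot,\beta_0\rangle_\varepsilon$ on each term.

**First term.** It equals $x_i-x_j$ on the set where $\operatorname{top}(x)=i$ and $\operatorname{top}(x+\varepsilon z)=j\ne i$. Substitute $x_i-x_j=\varepsilon t$. On this set, $0\le t\le z_j-z_i$. As in Lemma 11, the indicator of the remaining constraints tends almost everywhere to that of $W_{ij}$.

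The $t$-integral is $(z_j-z_i)_+^2/2$. Adding the two orders of $i,j$ and integrating against the Gaussian density gives $v_{ij}/2$. By dominated convergence, this term contributes $\kappa$.

**Second term.** It satisfies Lemma 11 with $f_{ij}=0$, since $x_i=x_j$ on $W_{ij}$.

**Third term.** Taylor's formula gives
$$H_\theta(s)=\mathbb E_\theta\int_0^1(1-u)\operatorname{Var}_{j\sim\alpha(s+uZ)}(Z_j)\,du.$$
The variance is at most $C|Z|^2\min\{1,e^{2|Z|-\operatorname{gap}(s)}\}$. The exponential moment in Assumption 1 therefore yields $H_\theta(s)\le Ce^{-c\operatorname{gap}(s)}$.

The law of $Z$ is weakly continuous in $\theta$, with uniform exponential tails. So Lemma 11 applies to $H_\theta(\lambda s)$, with $\zeta=Z_i-Z_j$ and
$$f_{ij}(\theta,t)=\mathbb E_\theta\big[\varsigma(\lambda t+c_{ij}+\zeta)-\varsigma(\lambda t+c_{ij})-\zeta\,\varsigma'(\lambda t+c_{ij})\big].$$
By (3), $\int f_{ij}\,dt=\mathbb E_\theta\zeta^2/(2\lambda)$. On the wall $\mathbb E_\theta\zeta=0$, so this equals $v_{ij}/(2\lambda)$. The third term contributes $-\kappa/\lambda$. Summing over the partition of unity completes the proof. □

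*Proof of Proposition 8.* We have
$$\Big\|\sum_j\alpha_jf_j-f_\theta\Big\|^2=\sum_j\alpha_j\|f_j-f_\theta\|^2-\sum_{i<j}\alpha_i\alpha_j\|f_i-f_j\|^2.$$
Up to a term common to all $j$, $g_j=-\|f_j-f_\theta\|^2/(2\sigma^2)$. After the floor is subtracted, the first sum is therefore $2\sigma^2$ times the selection loss. It contributes $\sigma^2v_{ij}$ on each wall.

For the second sum, Lemma 11 and $\int\varsigma''(\lambda t+c_{ij})\,dt=1/\lambda$ give $\|f_i-f_j\|^2/\lambda$. Conditioning on the covariate shows that, on the wall,
$$v_{ij}=\frac{\|f_i-f_j\|^2}{\sigma^2}+\frac{\|D_{ij}\|^2}{4\sigma^4}.$$
This proves the general formula.

In linear regression, $D_{ij}=\langle\theta_j-\theta_i,\mathbf x\rangle\langle\theta_i+\theta_j-2\theta,\mathbf x\rangle$. On the wall the two factors are independent Gaussians, so $\|D_{ij}\|^2=\Delta_{ij}^2|\theta_i+\theta_j-2\theta|^2$. Finally, $dm_{ij}=\sigma^2\nu\,d\mathcal H^{d-1}/\Delta_{ij}$. □

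## C Moving Cells and Equilibrium Stresses

We use the following published result.

**Connelly's polygon theorem (Connelly, 1982).** *Let $u_1,\dots,u_n$ be the vertices of a strictly convex planar polygon. Suppose $\omega_{ij}=\omega_{ji}$ is positive on sides, nonpositive on diagonals, and satisfies $\sum_{j\neq i}\omega_{ij}(u_j-u_i)=0$ for every $i$. Then the form $\sum_{i<j}\omega_{ij}(h_i-h_j)^2$ is positive semidefinite. Its kernel is the three-dimensional space of vectors $h$ that are affine functions of the $u_j$.*

Return to the points $u_j$ of Appendix A.2. Let $E$ range over the normal cones of the two-dimensional faces of $\operatorname{conv}\{u_j\}$. These cones have dimension $m-2$, and there are none if $m=1$. Let $J_E$ index the points in the corresponding face. Write $[f]=f(0+)-f(0-)$.

**Lemma 12.** *For $h\in\mathbb R^J$ and $q\in\mathcal S(U)$, define*
$$F(\eta)=\int\max_j(x_j+\eta h_j)\,q(x)\,dx,\qquad\mu_j(\eta)=\int\mathbf 1\{\operatorname{top}(x+\eta h)=j\}\,q(x)\,dx.$$

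*(i) These functions are smooth on $[0,1]$ and on $[-1,0]$. Each derivative is bounded by a polynomial in $|h|$ times a Schwartz seminorm of $q$. Across zero, $\mu_j$ is $C^1$ and $F$ is $C^2$.*

*(ii) There are functions $\mathcal E_E$, independent of $q$, such that*
$$[F''']=-\sum_E\mathcal E_E(h)\int_Eq\,d\mathcal H^{m-2}.$$
*The value $\mathcal E_E(h)$ depends only on $h|_{J_E}$ modulo affine functions of the $u_j$. It vanishes when $h|_{J_E}$ is affine, and hence whenever $|J_E|=3$.*

*(iii) If the points indexed by $J_E$ are in strictly convex position and $h|_{J_E}$ is not affine, then $\mathcal E_E(h)>0$.*

*Proof.* **1. One-sided smoothness.** For a nonempty polyhedron $P$ of dimension $n$ and $\eta>0$, put $I_P(\eta,q)=\int_{\eta P}q\,d\mathcal H^n$. Let $t_P$ be the point of the affine hull of $P$ nearest the origin. Differentiating the positions of the affine hull and of the facets gives
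$$\partial_\eta I_P(\eta,q)=I_P(\eta,t_P\cdot\nabla q)+\sum_{\text{facets }P'}b_{P'}I_{P'}(\eta,q).\tag{4}$$
Here $b_{P'}$ is the signed distance from $t_P$ to the affine hull of $P'$, so $|b_{P'}|\le|t_{P'}|$.

Each $I_P$ is bounded by a Schwartz seminorm of $q$. As $\eta\downarrow0$, it tends to the $\mathcal H^n$-integral of $q$ over the recession cone of $P$.

For $\eta>0$, the cell $\{x:x_j+\eta h_j\text{ is maximal}\}$ is $\eta$ times the cell at $\eta=1$. The affine hull of any face $P$ of the latter is given by equations $x_i-x_l=h_l-h_i$. There are finitely many such systems, so $|t_P|\le C|h|$. Iterating (4) proves smoothness and the derivative bounds for $\mu_j$ on $[0,1]$. Replacing $h$ by $-h$ treats $[-1,0]$. The same conclusions hold for $F$, because $F'=\sum_jh_j\mu_j$.

**2. Matching at zero.** Let $\mu_{ij}(\eta)$ be the $\mathcal H^{m-1}$-integral of $q$ over the common wall of cells $i,j$, divided by $|u_i-u_j|$. No three $u_l$ are collinear, so triple ties are null within each wall hyperplane. Dominated convergence shows that $\mu_j$ and $\mu_{ij}$ are continuous at zero. By (4),
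$$\mu_j'=\sum_{i\ne j}(h_j-h_i)\mu_{ij},\qquad F''=\sum_{i<j}(h_i-h_j)^2\mu_{ij}.\tag{5}$$
This proves (i).

**3. The stress.** Apply (4) to the wall and let $\eta\to0$ from each side. The translation terms have the same limit, by continuity of wall integrals at zero.

A facet of the wall involves a third index $l$. Its recession cone is $\{x:x_i=x_j=x_l=\max x\}$. This is either a cone $E$ with $i,j\in J_E$ or an $\mathcal H^{m-2}$-null set. Consequently
$$[\mu_{ij}']=-\sum_E\omega^E_{ij}\int_Eq\,d\mathcal H^{m-2},\tag{6}$$
where $\omega^E_{ij}$ is independent of $q$ and is zero unless $i,j\in J_E$. By (5), the formula in (ii) holds with
$$\mathcal E_E(h)=\sum_{i<j}\omega^E_{ij}(h_i-h_j)^2.$$

The divergence theorem gives $\sum_{j\neq i}(u_j-u_i)\mu_{ij}(\eta)=\int_{\text{cell }i}\nabla q$. The right side is $C^1$ by (i). The measures on distinct cones $E$ are mutually singular, so
$$\sum_{j\neq i}\omega^E_{ij}(u_j-u_i)=0\qquad\text{for every }E\text{ and }i.\tag{7}$$

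To isolate one cone $E$, take $q$ supported near a point in its relative interior. For small $\eta$, only indices in $J_E$ compete on the support of $q$. Thus $\omega^E$ depends only on $h|_{J_E}$.

Adding an affine function to $h$ translates all cells by a vector proportional to $\eta$. Since wall integrals are continuous at zero, this leaves the jumps (6) unchanged. By (7), affine functions lie in the kernel of the quadratic form with coefficients $\omega^E$. This proves (ii).

**4. Signs.** Keep $q$ localized as above, with $q\ge0$ and $\int_Eq>0$. For a diagonal $ij$ of the polygon, $\mu_{ij}(0)=0$ and $\mu_{ij}\ge0$. Hence $[\mu_{ij}']\ge0$, that is, $\omega^E_{ij}\le0$.

For a side $ij$, let $n$ be its outward unit normal in the plane of the polygon. Put $t=(h_j-h_i)(u_i-u_j)/|u_i-u_j|^2$. On the support of $q$, the wall is
$$\{e+\eta t+yn:\ e\in\operatorname{span}E,\ y\ge\max_l\eta y_l\},\qquad y_l=\frac{h_l-h_i+\langle t,u_l-u_i\rangle}{\langle n,u_i-u_l\rangle},$$
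where $l$ ranges over $J_E\setminus\{i,j\}$. Differentiating from both sides gives
$$\omega^E_{ij}=\frac{\max_ly_l-\min_ly_l}{|u_i-u_j|}.\tag{8}$$
If all $y_l$ equal some $y$, then $h_l-h_i=-\langle t+yn,u_l-u_i\rangle$ throughout $J_E$, so $h|_{J_E}$ is affine. Otherwise (8) is positive on every side. With (7), Connelly's theorem now gives (iii). □

## D Proofs of Theorems 4 and 5

*Proof of Theorem 4.* For real $k\ge1$, put $\varepsilon=k^{-1/2}$ and
$$A(k)=\langle\Lambda,\beta_0\rangle_\varepsilon-k\int\max_j\gamma_j\,\rho\,d\theta.$$
By (1) and Lemma 10, at integer $k$,
$$\int T_k\,\rho\,d\theta=A(k)-A(k+1)+O(k^{-3}).\tag{9}$$
We expand $A'$ using the decomposition
$$\Lambda(s)=\max_js_j+c_{\operatorname{top}(s)}+r(s),\tag{10}$$
which defines $r$.

**1. The polyhedral terms.** Choose a complement $U'$ of $U$ in $V$. Write $z=z'+h$ with $z'\in U$ and $h\in U'$, normalizing $dz=dz'\,dh$. Define
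$$q(\varepsilon,x,h)=\int\beta_0(x-\varepsilon z',\vartheta,\varepsilon,z'+h)\,dz'\,d\vartheta.$$
This is smooth in $\varepsilon\in[-1,1]$ with values in $\mathcal S(U\times U')$. By Lemma 10(i), $q(-\varepsilon,x,-h)=q(\varepsilon,x,h)$ and $q(0,\cdot,\cdot)\ge0$.

The first two terms of (10) contribute $\varepsilon^{-2}(Q(\varepsilon)-Q(0))+K(\varepsilon)$ to $A$, where
$$Q(\varepsilon)=\iint\max_j(x_j+\varepsilon h_j)\,q\,dx\,dh,\qquad K(\varepsilon)=\iint c_{\operatorname{top}(x+\varepsilon h)}\,q\,dx\,dh.$$
Both functions are even. By Lemma 12(i), both are smooth on each side of zero, $Q$ is $C^2$ across zero, and $K$ is $C^1$. Therefore $Q'(0)=K'(0)=0$ and $Q'''(0+)=[Q''']/2$.

In the Leibniz expansion of $Q'''$, only the term with no derivative on $q$ can jump. Lemma 12(ii) gives $[Q''']=-24b_\rho$, where
$$b_\rho=\frac1{24}\sum_E\int_{U'}\mathcal E_E(h)\int_Eq(0,x,h)\,d\mathcal H^{m-2}(x)\,dh.\tag{11}$$
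The polyhedral contribution is thus a smooth function of $\varepsilon\in[0,1]$, with Taylor expansion
$$s_0-2b_\rho\varepsilon+s_2\varepsilon^2+O(\varepsilon^3).$$
The coefficient $s_2$ is affine in $(c_j)$, and $b_\rho$ does not depend on $(c_j)$.

**2. The remainder.** Put $I(\varepsilon)=\langle r,\beta_0\rangle_\varepsilon$. We have $0\le r(s)\le Ce^{-\operatorname{gap}(s)}$. The corresponding wall integral is
$$\int_0^\infty\big[\log(1+e^{-t-c})+\log(1+e^{-t+c})\big]dt=\frac{\pi^2}6+\frac{c^2}2,\qquad c=c_{ij}.\tag{12}$$
Indeed, the left side is $\pi^2/6$ at $c=0$ and has derivative $c$. Lemma 11 gives
$$I(\varepsilon)=r_0\varepsilon^2+o(\varepsilon^2),\qquad r_0=\sum_{i<j}\Big(\frac{\pi^2}6+\frac{c_{ij}^2}2\Big)m_{ij}(W_{ij}).$$

To differentiate this expansion, substitute $x=\varepsilon x'$. The argument of $r$ becomes $\varepsilon^{-1}(x'+z)$, whose top index does not depend on $\varepsilon$. We can therefore differentiate under the integral:
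$$\varepsilon I'(\varepsilon)=-\langle\dot r,\beta_0\rangle_\varepsilon+\big\langle r,(m+x\cdot\nabla_x+\varepsilon\partial_\varepsilon)\beta_0\big\rangle_\varepsilon.$$
Here $\dot r(s)=\sum_j\alpha_j(s)(s_j-\max s)$ is $O(e^{-\operatorname{gap}(s)/2})$. Lemma 11 applies to both terms, so $I'(\varepsilon)/\varepsilon$ converges. Integration shows that its limit is $2r_0$.

**3. Conclusion.** Since $\partial_k=-\frac12\varepsilon^3\partial_\varepsilon$,
$$-A'(k)=-b_\rho k^{-3/2}+(s_2+r_0)k^{-2}+o(k^{-2}).\tag{13}$$
Integrate over $[k,k+1]$, use (9), and sum over the partition of unity. This gives the expansion, with $b=\sum_\rho b_\rho$ and the stated form of $a$. If no four tied gradients are coplanar, every $J_E$ has three elements, so (11) vanishes. □

*Proof of Theorem 5.* Tied tasks lie on a sphere, so those in a two-dimensional face lie on a circle. They are therefore in strictly convex position. By Lemma 12, every term of (11) is nonnegative.

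If a term is positive, then $|J_E|\ge4$, and some $\theta$ with $\rho(\theta)>0$ has $\gamma(\theta)$ in the relative interior of $E$. The nearest tasks of this $\theta$ are exactly those in $J_E$.

Conversely, suppose $\nu(\theta_0)>0$ and the nearest set $J$ at $\theta_0$ consists of four or more cocircular tasks. Choose the partition of unity to include a piece centered at $\theta_0$ with $\rho(\theta_0)>0$. For this piece, $m=2$, $E=\{0\}$, and $q(0,0,h)>0$ for all $h$.

We claim that $V\ne U$. Otherwise, by Appendix A.1, the three-dimensional space of affine functions on $J$ would be closed under multiplication. It contains the constants and separates points, so it would equal $\mathbb R^J$, contradicting $|J|\ge4$. Every nonzero $h\in U'$ is non-affine, and Lemma 12(iii) gives $b_\rho>0$.

For the explicit formula, identify $x$ with the orthogonal projection of $\theta-\theta_0$ onto the span of the differences of tied tasks. Then $u_i-u_j=(\theta_i-\theta_j)/\sigma^2$, and the chart has Jacobian one. Summing (11) and using invariance under affine functions gives
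$$b=\frac1{24}\sum_{\mathcal F}\int_{\mathcal F}\mathbb E\big[\mathcal E_{\mathcal F}(z)\big]\,\nu\,d\mathcal H^{d-2},\qquad z\sim\mathcal N(0,\operatorname{Cov}_\theta Z).$$
Here $\mathcal F$ ranges over the $(d-2)$-dimensional Voronoi faces, and $\mathcal E_{\mathcal F}$ is the energy of the polygon of tasks tied on $\mathcal F$. Modulo affine functions, $z_j=-\theta_j^\top G\theta_j/(2\sigma^2)$, where $G$ is a centered Gaussian matrix with the covariance of $\mathbf x\mathbf x^\top$.

For the hypercube, a face $\mathcal F$ has two coordinates $r,s$ equal to zero and the other signs fixed. On its four tasks, $z_j=-G_{rs}\theta_{j,r}\theta_{j,s}/\sigma^2$ modulo affine functions, with $G_{rs}\sim\mathcal N(0,1)$.

The diagonals have $z_i=z_j$. On each side, $(z_i-z_j)^2=4G_{rs}^2/\sigma^4$ and $y_l=\pm G_{rs}$, so (8) gives $\omega_{ij}=\sigma^2|G_{rs}|$. Thus $\mathcal E_{\mathcal F}=16|G_{rs}|^3/\sigma^2$. Finally, $\mathbb E|G_{rs}|^3=2\sqrt{2/\pi}$, and summing $\int_{\mathcal F}\nu$ over the other signs gives $\nu_{rs}(0,0)$. □

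## E Gaussian Location Proofs

*Proof of Proposition 6.* Let $\tau=\sigma^2/k$, and let $Y\sim\mathcal N(\theta,\tau)$ be the sample mean. Define
$$\hat\theta(y)=\sum_j\alpha_j^{(k)}(y)\theta_j,\qquad G(y)=\sum_j\alpha_j^{(k)}(y)(\theta_j-y)^2,\qquad e(y)=\min_j(\theta_j-y)^2.$$
The posterior variance is $\tau\hat\theta'$, so $G=(\hat\theta-y)^2+\tau\hat\theta'$. Gaussian integration by parts (Stein's formula) gives
$$\mathbb E(\hat\theta(Y)-\theta)^2=\mathbb E\big[G(Y)+\tau\hat\theta'(Y)\big]-\tau.$$
Write $e(y)=y^2-\phi(y)$, where $\phi(y)=\max_j(2\theta_jy-\theta_j^2)$ is convex. Then
$$\mathrm{MG}_k(\theta)=\mathbb E[G(Y)-e(Y)]+\tau\,\mathbb E\hat\theta'(Y)-\mathbb E[\phi(Y)-\phi(\theta)].$$

All three expectations are nonnegative, so we may integrate them separately over $\theta$. The first gives $\int(G-e)$. The second gives $\tau R$, where $R=\max_j\theta_j-\min_j\theta_j$.

For the third, $\phi$ is an affine function plus hinges whose coefficients total $2R$. Each unit hinge contributes $\int(\mathbb EY_+-\theta_+)\,d\theta=\tau/2$. The third integral is therefore also $\tau R$, and it cancels the second.

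Monotonicity follows from
$$\partial_kG(y)=-\frac1{2\sigma^2}\operatorname{Var}_{j\sim\alpha^{(k)}(y)}\big((\theta_j-y)^2\big),$$
which is negative almost everywhere. For $M=2$, measuring $y$ from the midpoint and rescaling gives
$$\int(G-e)=\frac{2\tau^2}{\Delta_{12}}\int_0^\infty\Big[\frac t{1+e^{t+c_{12}}}+\frac t{1+e^{t-c_{12}}}\Big]dt.$$
Integration by parts reduces this to (12). □

*Proof of Corollary 7.* Here $S_k$ is a Brownian motion with drift, defined for all real $k$. Its generator gives
$$\mathrm{MG}_k=2\sigma^2\big(\max_jg_j-\partial_k\mathbb E_\theta\Lambda(S_k)\big),$$
also after restriction to a subset of tasks. In Appendix D we may take $\psi$ to be the exact Gaussian density. Since $V=U$, we have $b=0$, and (13) gives $k^2\,\overline{\mathrm{MG}}_k\to2\sigma^2a$.

That proof identifies $a$ as the coefficient of $1/k$ in
$$\int\Lambda(kg(y))\,\nu_\tau(y)\,dy-k\int\max_jg_j\,\nu\,d\theta,$$
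where $\tau=\sigma^2/k$ and $\nu_\tau=\nu*\mathcal N(0,\tau I)$. In Schwartz space,
$$\nu_\tau=\nu+\tfrac\tau2\nabla^2\nu+\tfrac{\tau^2}8\nabla^4\nu+O(\tau^3).$$
The three parts of (10) thus give
$$a=\frac{\sigma^4}8\int\max_jg_j\,\nabla^4\nu+\frac{\sigma^2}2\sum_jc_j\int_{\{\operatorname{top}(g)=j\}}\nabla^2\nu+\sum_{i<j}\Big(\frac{\pi^2}6+\frac{c_{ij}^2}2\Big)m_{ij}(W_{ij}).$$
The distribution $\nabla^2\max_jg_j$ has density $\Delta_{ij}/\sigma^2$ on $W_{ij}$. The outward normal of cell $i$ there is $-n_{ij}$. Integrating the first two terms by parts and multiplying by $2\sigma^2$ gives the claim. □

## F Proof of Proposition 9

*Proof.* With $n$ successes, the posterior log-odds are $\ell(2n-k)$. We evaluate the two terms of (2).

Put $\theta=\frac12+t/\sqrt k$. The KL gap is $2\ell|t|/\sqrt k$. By the central limit theorem, the expected weight of the worse task tends to $\Phi(-2|t|)$, where $\Phi$ is the standard normal distribution function. By Hoeffding's inequality, that weight is at most $2e^{-t^2/2}+e^{-\ell|t|}$. Hence $k$ times the averaged selection loss tends to
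$$\nu(\tfrac12)\int_{\mathbb R}2\ell|t|\,\Phi(-2|t|)\,dt=\frac\ell4\,\nu(\tfrac12).$$

Regard $H_\theta$ as a function of the log-odds $s$. It is $O(e^{-|s|})$ uniformly in $\theta$. The averaged mixing gain is
$$\frac1{k+1}\sum_{n=0}^k\mathbb E\big[\nu(B_n)H_{B_n}(\ell(2n-k))\big],\qquad B_n\sim\mathrm{Beta}(n+1,k-n+1).$$
For fixed $2n-k$, $B_n\to1/2$ in probability. By dominated convergence along each parity of $k$, $k$ times the gain equals $\nu(\frac12)\sum_{n\in\mathbb Z}H(\ell(2n-k))+o(1)$, where
$$H(s)=\tfrac12\varsigma(s+\ell)+\tfrac12\varsigma(s-\ell)-\varsigma(s).$$
The logistic density $\varsigma''$ has Fourier transform $\pi\xi/\sinh\pi\xi$. Therefore $\hat H(\xi)=\pi(1-\cos\ell\xi)/(\xi\sinh\pi\xi)$, with $\hat H(0)=\ell^2/2$. Poisson summation gives
$$\sum_{n\in\mathbb Z}H(\ell(2n-k))=\frac1{2\ell}\sum_{r\in\mathbb Z}(-1)^{rk}\hat H\Big(\frac{\pi r}\ell\Big)=\frac\ell4+2(-1)^k\sum_{r=1,3,5,\dots}\frac1{r\sinh(\pi^2r/\ell)}.$$
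The constant term cancels the selection loss, and the remaining sum gives the stated formula. □
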